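\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\qd}{q_\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sat}{\mathrm{sat}}

\title{On the control of robotic manipulators whose inertial parameters vary arbitrarily fast: From rate-free tracking to a quadratic damping threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study tracking for the generalized robotics equation of Kaufmann and Reger, which describes fully actuated open kinematic chains with time-dependent inertial parameters and internally moving mass. The parameters are assumed to be uniformly physically consistent and upper bounded, and the internal momentum and the disturbance to be bounded. All three may be merely measurable in time. Given exact joint positions and velocities and no torque limit, one feedback that knows none of these bounds keeps the tracking error inside a prescribed funnel in which it starts. Its bounds on speed and torque do not depend on any rate of change of the three signals. The feedback runs either without a model or with a projected natural adaptation law. Its damping is superquadratic in the speed, and we show that the exponent two is the threshold for preventing finite escape. On every serial revolute arm whose first two axes are distinct, arbitrarily small fluctuations of the inertial parameters cause unbounded speed in finite time, from an open set of fast initial states, under every causal controller whose torque grows at most polynomially in the position and with an exponent below two in the speed. Sufficiently strong quadratic damping prevents this. Finally, for variations of H\"older exponent $\beta$, the same feedback reaches an ultimate accuracy $E$ with an ultimate torque of order $E^{-(1-\beta)/(1+\beta)}$ without knowing $\beta$. For $\beta<1$, no controller that keeps the speed bounded improves this order in the worst case.

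\section{Introduction}
Passivity-based adaptive control \cite{SL} lets a robotic manipulator follow a reference although its inertial parameters $\Theta$ are unknown. The natural adaptation law \cite{LKP} achieves this with estimates that remain physically consistent in the sense of \cite{WKS}. Both are designed for constant $\Theta$. For robots that are being loaded or that carry moving masses, Kaufmann and Reger \cite{KR} derive the generalized robotics equation
\begin{align}\label{GRE}
M(q,\Theta)\ddot q+\big(C(q,\dot q,\Theta)+M(q,\dot\Theta)+H(q,\Psi)\big)\dot q+G(q,\Theta)=\tau+w-\J(q)^\top\dot\Psi .
\end{align}
Here $\Psi$ collects the momenta of the mass that moves relative to the links, $\J$ is the stacked body Jacobian and $w$ is a disturbance. For suitable kinematic layouts, they bound the mass matrix by means of uniform physical consistency and upper boundedness of $\Theta$, and they bound the new terms by means of bounds on $\dot\Theta$, $\Psi$ and $\dot\Psi$. They leave open how natural adaptive control can be made to withstand these terms.

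Designs for time-varying parameters commonly restrict how fast the parameters change. They use slow variation \cite{RI}, local polynomial approximation \cite{PYP}, known bounds on two derivatives \cite{PSBD}, or finitely many jumps across which the velocity is continuous \cite{MRSKD}. Other designs tolerate fast parameters or disturbances that enter the derivative of a measured state without being differentiated themselves. This is the case for congelation of variables \cite{CA}, deadzone-adapted disturbance suppression \cite{KK}, and funnel or prescribed-performance control \cite{IRS,BR,BLR,DSB}. Applied to \eqref{GRE}, such designs have to count $\dot\Theta$ and $\dot\Psi$ among the bounded perturbations. These rates are large for a rattling load or a jumping passenger, even when $\Theta$ and $\Psi$ vary little. We therefore ask what feedback can achieve when only the \emph{values} of $\Theta$ and $\Psi$ are restricted.

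\subsection{Contribution and outline}
In Section~\ref{sec:model}, we write \eqref{GRE} in terms of the momentum, where it makes sense for measurable $\Theta$ and $\Psi$. The momentum is not measured, and the measured velocity may jump at any time. In Section~\ref{sec:tracking}, we nevertheless obtain tracking inside a prescribed funnel for every open chain of revolute and prismatic joints, with constants that are independent of $\dot\Theta$ and $\dot\Psi$ (Theorem~\ref{thm:tracking}). The controller is that of \cite{SL,LKP} with a state-dependent scalar gain and a projection. Its estimates are uniformly physically consistent, and it keeps the exact convergence of \cite{LKP} if the perturbing terms are integrable and the true parameters lie where the projection is inactive (Corollary~\ref{cor:natural}). This provides the robustification asked for in \cite{KR} without the rate bounds envisaged there.

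Section~\ref{sec:limits} shows that two features of this controller cannot be avoided. The first is the growth of its damping. On serial revolute arms with distinct first two axes, every causal controller with polynomial growth in the position and a sufficiently small quadratic growth in the speed admits finite escape under arbitrarily small parameter fluctuations. A large quadratic damping gives global practical tracking (Theorem~\ref{thm:threshold}). The second feature is the growth of the torque as the accuracy is tightened, whose optimal order we determine for H\"older continuous variations (Theorem~\ref{thm:cost}). Section~\ref{sec:conclusion} concludes. Two longer proofs are placed in the Appendix.

\subsection{Notation}
We follow \cite{KR} and abbreviate the product $\mathcal{Q}(q)J(q)$ used there by $\J(q)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $\mathrm{I}_k$ is the identity matrix, $\mathrm{sym}(k)$ is the space of symmetric $k\times k$ matrices, and $\mathrm{e}_3=(0,0,1)^\top$. Differential equations are understood in the sense of Carath\'eodory. The letter $K$ and the symbol $O(\cdot)$ stand for constants that may change from line to line but depend only on the data of the statement being proved.

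\section{Revisiting the generalized robotics equation in terms of the momentum}\label{sec:model}
Consider an open kinematic chain with $N$ bodies and joint coordinates $q\in\R^n$. The vector $\Phi_l\in\R^{10}$ contains the mass $m_l$, the first moment $h_l$ and the inertia matrix $I_l$ of body $l$, and $\Theta$ stacks $\Phi_1,\ldots,\Phi_N$. The map
\begin{align}
f(\Phi_l)=\begin{pmatrix}\frac12\tr(I_l)\mathrm{I}_3-I_l&h_l\\h_l^\top&m_l\end{pmatrix}
\end{align}
is a linear bijection onto $\mathrm{sym}(4)$, and $\Phi_l$ is physically consistent if and only if $f(\Phi_l)\succ0$ \cite{WKS,KR}. The vector $\J(q)\dot q\in\R^{6N}$ stacks the velocities $u_l$ of the origins of the body-fixed frames and their angular velocities $\omega_l$, both expressed in these frames. The mass matrix is linear in $\Theta$ and given by
\begin{align}\label{kinetic}
\tfrac12\dot q^\top M(q,\Theta)\dot q=\sum_{l=1}^N\Big(\tfrac12m_l\|u_l\|^2+h_l^\top(u_l\times\omega_l)+\tfrac12\omega_l^\top I_l\omega_l\Big).
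\end{align}
For physically consistent $\Phi_l$, the $l$th summand is positive definite in $(u_l,\omega_l)$, see the proof of \cite[Theorem~2]{KR}. We use the following standing assumption.

\begin{assumption}\label{ass:rank}
The map $\J$ and the potential energy $\mathcal{U}(q,\Theta)$ are smooth, and $\J(q)$ has rank $n$ for every $q$.
\end{assumption}

It holds for every open chain of revolute and prismatic joints, since no joint moves when all bodies are at rest. We do not require $\J$ to be normal or bounded in the sense of \cite{KR}.

\paragraph{Momentum form} Equation \eqref{GRE} is the Lagrange equation of $L=\frac12\dot q^\top M\dot q+\dot q^\top\J^\top\Psi-\mathcal{U}$. With $p=\partial_{\dot q}L$, it reads
\begin{align}\label{plant}
\dot q=M(q,\Theta)^{-1}\big(p-\J(q)^\top\Psi\big),\qquad \dot p=\partial_qL(q,\dot q,\Theta,\Psi)+\tau+w .
\end{align}
For locally absolutely continuous $\Theta$ and $\Psi$, the two forms are equivalent. We take \eqref{plant} as the plant, and $\dot q(t)$ denotes the right-hand side of its first equation for every $t$.

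\begin{definition}
Let $\mathcal{A}$ be a compact set of triples $(\Theta,\Psi,w)$ with physically consistent $\Theta$. An \emph{admissible perturbation} is a measurable map $(\Theta,\Psi,w):[0,\infty)\to\mathcal{A}$.
\end{definition}

A measurable signal is admissible for some $\mathcal{A}$ exactly if $\Psi$ and $w$ are bounded and the eigenvalues of all $f(\Phi_l(t))$ stay in a compact subset of $(0,\infty)$. The latter is what \cite{KR} calls uniform physical consistency and upper boundedness. By continuity, for $q$ in a compact set and $(\Theta,\Psi,w)\in\mathcal{A}$, there are positive constants with
\begin{align}\label{bounds}
\alpha_1\mathrm{I}_n\preceq M(q,\Theta)\preceq\alpha_2\mathrm{I}_n,\qquad\|\J(q)^\top\Psi\|\le K,\qquad\|\partial_qL+w\|\le K(1+\|\dot q\|^2).
\end{align}
If all joints are revolute, periodicity extends \eqref{bounds} to all $q\in\R^n$.

We also use two properties from \cite[Section~4]{KR}. The matrix $\dot M-2C-M(q,\dot\Theta)$ is skew-symmetric, and there are regressors $R_l$ with
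\begin{align}\label{regressor}
M(q,\Theta)a+C(q,\dot q,\Theta)v+G(q,\Theta)=\sum_{l=1}^NR_l(q,\dot q,v,a)\Phi_l
\end{align}
for all $v,a\in\R^n$. The matrix $C$ is linear in $\dot q$, and $H$ is linear in $\Psi$.

\section{Tracking without bounds on rates of change}\label{sec:tracking}
Let the reference $\qd:[0,\infty)\to\R^n$ and the funnel width $\eps:[0,\infty)\to(0,\infty)$ be of class $C^2$ and bounded together with their first two derivatives. The width may tend to zero.

\paragraph{Control law} Choose any $\kappa,\lambda>0$ and any locally Lipschitz $\gamma:[0,\infty)\to[0,\infty)$ that vanishes on $[0,\lambda]$ and satisfies $\gamma(\zeta)/\zeta\to\infty$ as $\zeta\to\infty$. An example is $\gamma(\zeta)=\max\{0,\zeta-\lambda\}^2$. Put
\begin{align}\label{errors}
e=q-\qd,\quad x=\frac{e}{\eps},\quad\delta=1-\|x\|^2,\quad v=\dot q_\mathrm{d}-(\lambda-\dot\eps)x,\quad s=\dot q-v=\eps\dot x+\lambda x .
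\end{align}
The derivative of $v$ is available from $q$ and $\dot q$ because
\begin{align}\label{vdot}
\eps\dot v=\eps(\ddot q_\mathrm{d}+\ddot\eps x)-(\lambda-\dot\eps)(s-\lambda x).
\end{align}
The control law is
\begin{align}\label{control}
\tau=\sum_{l=1}^NR_l(q,\dot q,v,\dot v)\hat\Phi_l-\frac1\eps\Big(\frac{\kappa}{\delta^2}+\gamma(\|s\|)\Big)s .
\end{align}
In the \emph{model-free variant}, $\hat\Phi_l=0$ for all $l$, so that not even the kinematics are needed.

\paragraph{Adaptation law} For the \emph{adaptive variant}, choose any $\Gamma>0$ and $\mu>1$. Let $\varphi$ be the continuous function that equals $-1$ on $(0,\frac1{2\mu}]$, $0$ on $[\frac1\mu,\mu]$ and $1$ on $[2\mu,\infty)$, and is affine in between. It acts on positive definite matrices through their eigenvalues, and this action is Lipschitz. Define $B_l\in\mathrm{sym}(4)$ by $\tr(B_lf(\Phi))=s^\top R_l(q,\dot q,v,\dot v)\Phi$ for all $\Phi\in\R^{10}$. The matrices $\hat F_l=f(\hat\Phi_l)$ evolve by
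\begin{align}\label{adaptation}
\frac{\dd}{\dd t}\hat F_l^{-1}=\Gamma\big(B_l+\|B_l\|\,\varphi(\hat F_l)\big),\qquad \mu^{-1}\mathrm{I}_4\preceq\hat F_l(0)\preceq\mu\mathrm{I}_4 .
\end{align}
Where $\varphi(\hat F_l)=0$, this is the natural adaptation law of \cite{LKP}. The second term is a projection in the manner of \cite{PP}.

\begin{theorem}\label{thm:tracking}
Apply either variant of \eqref{control} to \eqref{plant}, with $\|e(0)\|<\eps(0)$ and arbitrary $p(0)$. For every admissible perturbation, the closed loop has a unique solution on $[0,\infty)$, and
\begin{align}\label{guarantee}
\|e(t)\|\le(1-\eta)\eps(t),\qquad\|\dot q(t)\|\le K,\qquad\|\tau(t)\|\le K/\eps(t)
\end{align}
for all $t\ge0$. In the adaptive variant, $\frac1{2\mu}\mathrm{I}_4\preceq\hat F_l(t)\preceq2\mu\mathrm{I}_4$. The constants $\eta,K>0$ depend only on $\J$, $\mathcal{U}$, $\mathcal{A}$, the design parameters, and upper bounds on $\|p(0)\|$, $1/\delta(0)$ and the $C^2$-norms of $\qd$ and $\eps$.
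\end{theorem}

No relation between $\mathcal{A}$ and the design parameters is assumed. The usual Lyapunov function $s^\top Ms$ is of no use here, as its derivative contains $\dot\Theta$ and $\dot\Psi$. We first bound the Euclidean norm of the momentum instead.

\begin{lemma}\label{lem:momentum}
Let $0<\alpha_1\le\alpha_2$, $c>0$ and $\zeta_0\ge0$, and put
\[
c^*=\frac{2+4c(\alpha_2+c)}{\alpha_1},\qquad S=\max\Big\{1,\zeta_0,\frac{2c}{\alpha_1}\Big\},\qquad P=\alpha_2S+c .
\]
Let $p$ be locally absolutely continuous on $[0,t^*)$, and let $\eps$ be positive and bounded. Suppose that almost everywhere
\[
p=Ms+b,\qquad\eps\dot p=-ks+r,\qquad\alpha_1\mathrm{I}_n\preceq M\preceq\alpha_2\mathrm{I}_n,\qquad\|b\|\le c,\qquad\|r\|\le c(1+\|s\|^2),
\]
where the scalar $k(t)$ is at least $c^*\|s(t)\|$ whenever $\|s(t)\|\ge\zeta_0$. Then $\|p(t)\|\le\max\{\|p(0)\|,P\}$. If $t^*=\infty$, then $\|p(t)\|\le P$ for all large $t$.
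\end{lemma}
\begin{proof}
If $\|p\|\ge P$, then $\|s\|\ge S$. This gives $p^\top s\ge\alpha_1\|s\|^2-c\|s\|\ge\frac12\alpha_1\|s\|^2$ and $\|p\|\|r\|\le2c(\alpha_2+c)\|s\|^3$. Hence $\eps p^\top\dot p\le-\|s\|^3\le-1$ almost everywhere on the set where $\|p\|\ge P$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
On the open set where $\delta>0$ and, in the adaptive variant, $\hat F_l\succ0$, the closed loop is measurable in $t$ and locally bounded and locally Lipschitz in its state. It has a unique maximal solution on some interval $[0,t^*)$. There, $q$ lies in a fixed compact set, so \eqref{bounds} applies.

\emph{Step 1: Estimates.} In the adaptive variant, the smallest eigenvalue of $\hat F_l^{-1}$ is locally absolutely continuous. Almost everywhere, its derivative is $a^\top(\frac{\dd}{\dd t}\hat F_l^{-1})a$ with a corresponding unit eigenvector $a$. When this eigenvalue is at most $\frac1{2\mu}$, the derivative equals $\Gamma(a^\top B_la+\|B_l\|)\ge0$. Likewise, the largest eigenvalue does not increase when it is at least $2\mu$. This proves the bounds on $\hat F_l$. By \eqref{regressor} and \eqref{vdot}, we obtain $\|\eps\sum_lR_l\hat\Phi_l\|\le K(1+\|s\|)$ in both variants.

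\emph{Step 2: Momentum.} Since $\|x\|<1$, the signal $v$ is bounded. Lemma~\ref{lem:momentum} applies with
\[
b=Mv+\J^\top\Psi,\qquad k=\kappa\delta^{-2}+\gamma(\|s\|),\qquad r=\eps\Big(\partial_qL+w+\sum_lR_l\hat\Phi_l\Big),
\]
because $\gamma(\zeta)\ge c^*\zeta$ for all large $\zeta$. Thus $p$, $s$ and $\dot q$ are $O(1)$, however close $e$ comes to the funnel boundary.

\emph{Step 3: Funnel.} Let a prime denote $\eps\frac{\dd}{\dd t}$. By Step~2,
\[
x'=s-\lambda x,\qquad p'=-\kappa\delta^{-2}s+O(1),\qquad\delta'=O(1).
\]
Consider $y=x+\delta^2p/\kappa$, which estimates the point at which the damping would bring the robot to rest. The fluctuating signal $s$ cancels in its derivative:
\[
y'=(s-\lambda x)+\big(-s+O(\delta^2)\big)+2\delta\delta'p/\kappa=-\lambda x+O(\delta).
\]
Since $y=x+O(\delta^2)$, the function $\tilde\delta=1-\|y\|^2$ satisfies
\[
\tilde\delta=\delta+O(\delta^2),\qquad\tilde\delta'=2\lambda+O(\delta).
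\]
Choose $\delta_0\in(0,\delta(0)]$, depending only on the data, such that $\delta\le\delta_0$ implies $\delta/2\le\tilde\delta\le2\delta$ and $\tilde\delta'\ge0$. If $\delta(t)<\delta_0$, let $t_0<t$ be the last time with $\delta(t_0)=\delta_0$. Then $\delta(t)\ge\tilde\delta(t)/2\ge\tilde\delta(t_0)/2\ge\delta_0/4$. So $\delta\ge\delta_0/4$ on $[0,t^*)$. If $t^*$ were finite, the solution would remain in a compact subset of its domain. Therefore $t^*=\infty$, and \eqref{guarantee} follows from \eqref{control}.
\end{proof}

The modifications do not spoil the convergence for which natural adaptation is designed.

\begin{corollary}\label{cor:natural}
In the adaptive variant of Theorem~\ref{thm:tracking}, let $\inf\eps>0$, let $\Theta$ and $\Psi$ be locally absolutely continuous, and suppose $\mu^{-1}\mathrm{I}_4\preceq f(\Phi_l(t))\preceq\mu\mathrm{I}_4$ for all $l$ and $t$. With $D=\|\dot\Theta\|+\|\Psi\|+\|\dot\Psi\|+\|w\|$, we have $\int_0^t\|s\|^2\le K+K\int_0^tD$ for all $t$. If $D$ is integrable, then $e(t)\to0$ and $\dot e(t)\to0$.
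\end{corollary}
\begin{proof}
With $F_l=f(\Phi_l)$, take the Lyapunov function of \cite{LKP},
\[
V=\tfrac12s^\top Ms+\Gamma^{-1}\sum_l\big(\tr(\hat F_l^{-1}F_l)-\log\det(\hat F_l^{-1}F_l)-4\big)\ge0 .
\]
Equation \eqref{GRE}, skew symmetry and the bounds of Theorem~\ref{thm:tracking} give
\[
\tfrac{\dd}{\dd t}\tfrac12s^\top Ms\le-\kappa\|s\|^2/\eps+\sum_l\tr\big(B_l(\hat F_l-F_l)\big)+KD .
\]
By \eqref{adaptation}, the derivative of the remaining part of $V$ is at most
\[
-\sum_l\tr\big((B_l+\|B_l\|\varphi(\hat F_l))(\hat F_l-F_l)\big)+K\|\dot\Theta\|.
\]
In an orthonormal eigenbasis $a_i$ of $\hat F_l$ with eigenvalues $\lambda_i$, we have $\tr(\varphi(\hat F_l)(\hat F_l-F_l))=\sum_i\varphi(\lambda_i)(\lambda_i-a_i^\top F_la_i)\ge0$. Hence $\dot V\le-\kappa\|s\|^2/\eps+KD$, which proves the first claim. If $D$ is integrable, then $s$ is square integrable and $\dot s$ is the sum of a bounded and an integrable function. Barbalat's lemma gives $s\to0$. Then $\eps\dot x=s-\lambda x$ gives $x\to0$, and $\dot e=s-(\lambda-\dot\eps)x\to0$.
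\end{proof}

\section{Limits of feedback}\label{sec:limits}
For constant parameters, tracking needs only linear damping, and tighter accuracy needs no larger ultimate torque. The law \eqref{control} has superquadratic damping, and its torque bound grows as the funnel narrows. The next two subsections trace both features back to the plant.

\subsection{Growth of the damping}
A \emph{revolute arm} is a serial chain of $N=n\ge2$ bodies on a fixed base, connected by revolute joints without joint limits.

\begin{definition}\label{def:growth}
A \emph{causal controller} determines $\tau(t)$ from the histories of $q$, $\dot q$ and possibly even $\Theta$ on $[0,t]$. We require that, for smooth $\Theta$ and $\Psi=0$, $w=0$, the closed loop has a unique solution, which can be continued as long as $(q,\dot q)$ stays bounded. The controller has \emph{growth coefficient at most $c$} if there are $K_0>0$ and $\nu\in[0,2)$ such that all these solutions satisfy
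\begin{align}\label{growth}
\|\tau(t)\|\le c\,\bar v(t)^2+K_0\big(1+\bar q(t)\big)^{K_0}\big(1+\bar v(t)\big)^\nu\qquad\text{for }t\le1,
\end{align}
where $\bar q(t)=\sup_{[0,t]}\|q\|$ and $\bar v(t)=\sup_{[0,t]}\|\dot q\|$.
\end{definition}

PD and PID control, saturated controllers, and the law of \cite{SL} with constant gains and estimates confined to a fixed compact set all satisfy \eqref{growth} with $c=0$.

Only part of the parameters will fluctuate. Let $n_0\ge1$ be the largest index such that the axes $1,\ldots,n_0$ are parallel. Let $\mathcal{V}\subset\R^{10n}$ be the space of parameter increments that change no mass, and no first moment except those of the bodies $2,\ldots,n_0$. If the first two axes are not parallel, these increments change only the inertia matrices.

\begin{theorem}\label{thm:threshold}
Consider a revolute arm whose first two joint axes are distinct lines.
\begin{enumerate}
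\item[(a)] Let $\Theta^\circ$ be physically consistent. Let $d>0$ be so small that the closure of $\mathcal{O}=\{\Theta^\circ+\Delta:\Delta\in\mathcal{V},\ \|\Delta\|<d\}$ is physically consistent, but otherwise arbitrary. There is $c_*>0$ such that every causal controller with growth coefficient at most $c_*$ fails on a nonempty open set of initial states. Specifically, for each such state there are $t^*\le1$ and a smooth $\Theta:[0,t^*)\to\mathcal{O}$ for which, with $\Psi=0$ and $w=0$, the speed $\|\dot q\|$ is unbounded on $[0,t^*)$.
\item[(b)] For every $\mathcal{A}$ and every reference as in Section~\ref{sec:tracking}, there are $c^*,K>0$ such that, for each $k_0\ge K$, the feedback
\[
\tau=-(k_0+c^*\|s\|)s,\qquad s=\dot e+\sat(e),\qquad\sat(e)=e/\sqrt{1+\|e\|^2},
\]
keeps $e$, $\dot q$ and $\tau$ bounded and achieves $\limsup_{t\to\infty}\|e(t)\|\le K/k_0$, for all initial states and admissible perturbations. Its growth coefficient is at most $c^*$.
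\end{enumerate}
\end{theorem}

For part (a), we regard $\Theta$ as the control input of an opponent. At high speed, the torque and gravity are small perturbations of the free motion. We construct a maneuver of the free arm that multiplies its momentum by a fixed factor and can be repeated in spite of these perturbations.

\paragraph{The free arm} The free motion has the Hamiltonian $\mathcal{H}(q,p,\Theta)=\frac12p^\top M(q,\Theta)^{-1}p$. It does not depend on $q_1$, so $p_1$ is conserved even if $\Theta$ varies. For $p_1=0$, we obtain a Hamiltonian system
\begin{align}\label{reduced}
\dot\xi=X(\xi,\Theta),\qquad\xi=(q_2,\ldots,q_n,p_2,\ldots,p_n)\in(\R/2\pi\mathbb{Z})^{n-1}\times\R^{n-1}.
\end{align}
Its energy has compact sublevel sets. For smooth $\Theta$ with values in $\mathcal{O}$, we have $|\dot{\mathcal{H}}|\le K\|\dot\Theta\|\mathcal{H}$, so its solutions do not escape. The next lemma says that, at some state, the parameters act on \eqref{reduced} in every direction. It is proved in the Appendix.

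\begin{lemma}\label{lem:rank}
In the setting of Theorem~\ref{thm:threshold}(a), there are $\Theta_0\in\mathcal{O}$ and $\xi_0$ such that $\Delta\mapsto\partial_\Theta X(\xi_0,\Theta_0)\Delta$ maps $\mathcal{V}$ onto $\R^{2n-2}$.
\end{lemma}

\begin{lemma}\label{lem:loop}
In the same setting, there are $T>0$, $\Lambda>1$, a closed ball $\mathcal{B}$ with center $(q_*,p_*)$ and radius $r\in(0,\|p_*\|)$, and a $C^1$-bounded family of smooth signals $[0,T]\to\mathcal{O}$ that equal $\Theta_0$ near $0$ and $T$, such that every $\xi\in\mathcal{B}$ is steered by one of these signals along \eqref{reduced} to $(q_*,\Lambda p_*)$ in time $T$.
\end{lemma}
\begin{proof}
Choose $\Delta_1,\ldots,\Delta_{2n-2}\in\mathcal{V}$ whose images in Lemma~\ref{lem:rank} form a basis, and a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral one. For $\sigma>0$, consider the signals
\[
\Theta_a(t)=\Theta_0+\chi(t/\sigma)\sum_ia_i\Delta_i,\qquad\|a\|\le a_0,
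\]
where $a_0>0$ is so small that they remain in $\mathcal{O}$. Let $Y(\xi,a)$ be the state reached from $\xi$ at time $\sigma$, and let $\phi_t$ be the flow for $\Theta\equiv\Theta_0$. The variational equation gives
\[
\partial_{a_i}Y(\xi_0,0)=\sigma\,\partial_\Theta X(\xi_0,\Theta_0)\Delta_i+O(\sigma^2).
\]
Fix $\sigma$ so small that $\partial_aY(\xi_0,0)$ is invertible. The inverse function theorem for $(\xi,a)\mapsto(\xi,Y(\xi,a))$ yields bounded open neighborhoods $\mathcal{N}_0$ of $\xi_0$ and $\mathcal{N}_1$ of $\phi_\sigma(\xi_0)$ such that every point of $\mathcal{N}_0$ is steered to every point of $\mathcal{N}_1$ by some $\Theta_a$. Shrink $\mathcal{N}_0$ so that $\phi_\sigma(\mathcal{N}_0)\subset\mathcal{N}_1$.

The map $\phi_\sigma$ preserves volume and a compact energy sublevel set that contains $\mathcal{N}_0$. By Poincar\'e recurrence, the open set $\mathcal{N}_0\cap\phi_T(\mathcal{N}_0)$ is nonempty for some positive integer multiple $T$ of $\sigma$. Choose $(q_*,p_*)$ in this set with $p_*\ne0$, and then $\Lambda>1$ such that $(q_*,\Lambda p_*)$ lies in it too. Take $\mathcal{B}\subset\mathcal{N}_0$. The point $\phi_{\sigma-T}(q_*,\Lambda p_*)$ belongs to $\phi_\sigma(\mathcal{N}_0)\subset\mathcal{N}_1$. We steer $\xi$ to this point during $[0,\sigma]$ and keep $\Theta=\Theta_0$ until time $T$.
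\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $\rho_j=\rho_0\Lambda^j$, $t_0=0$ and $t_{j+1}=t_j+T/\rho_j$, with $\rho_0\ge1$ to be fixed below. On the $j$th stage $[t_j,t_{j+1}]$, use the time $\theta=\rho_j(t-t_j)\in[0,T]$ and the momentum $\tilde p=p/\rho_j$. Since $\mathcal{H}$ is quadratic in $p$, the closed loop becomes
\begin{align}\label{scaled}
\frac{\dd q}{\dd\theta}=\partial_p\mathcal{H}(q,\tilde p,\Theta),\qquad\frac{\dd\tilde p}{\dd\theta}=-\partial_q\mathcal{H}(q,\tilde p,\Theta)+g,\qquad g=\frac{\tau-G}{\rho_j^2}.
\end{align}
Write $\xi=(q_2,\ldots,q_n,\tilde p_2,\ldots,\tilde p_n)$. We show by induction that every stage starts with
\begin{align}\label{induction}
\xi\in\mathcal{B},\qquad|\tilde p_1|\le r_1,
\end{align}
for a constant $r_1>0$. On such a stage, we apply the signal of Lemma~\ref{lem:loop} for the initial value of $\xi$, as a function of $\theta$. By causality, this choice does not alter the earlier stages. The pieces join to a smooth signal.

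The nominal trajectories $(\xi,\tilde p_1)$, obtained with $\tilde p_1=0$ and $g=0$, lie in one compact set. Let $\mathcal{K}$ be its closed $1$-neighborhood. Gronwall's inequality gives a constant $\ell\ge1$, independent of $r_1$ and $j$, with the following property. If \eqref{induction} holds, the actual trajectory is within $\ell r_1$ of the nominal one as long as it has stayed in $\mathcal{K}$ with $\|g\|\le r_1$. Put
\[
r_1=\min\{r,\tfrac12\}/\ell,\qquad g_0=r_1\min\{1,(\Lambda-1)/T\}.
\]
Suppose for the moment that $\|g\|\le g_0$ as long as the trajectory has not left $\mathcal{K}$. Then it cannot leave $\mathcal{K}$, and the stage ends with $\xi$ within $r$ of $(q_*,\Lambda p_*)$. Since $\partial_{q_1}\mathcal{H}=0$, it also ends with $|\tilde p_1|\le r_1+Tg_0\le\Lambda r_1$. Passing to the next stage divides $\tilde p$ by $\Lambda$, which restores \eqref{induction}.

It remains to bound $g$. There is a constant $A$ with $\|\partial_p\mathcal{H}\|\le A$ on $\mathcal{K}$ for all $\Theta\in\mathcal{O}$. If the trajectory has not left $\mathcal{K}$ up to a time in stage $j$, then $\bar v\le A\rho_j$ and $\bar q\le\|q(0)\|+AT(j+1)$ at this time. Put $c_*=g_0/(2A^2)$, which does not depend on the controller. Provided that this time is at most one, \eqref{growth} gives
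\[
\|g\|\le\frac{g_0}{2}+\frac{K_0\big(1+\|q(0)\|+AT(j+1)\big)^{K_0}(1+A\rho_j)^\nu+\sup\|G\|}{\rho_j^2}.
\]
For $q(0)$ in a bounded set, the last fraction is at most $\rho_0^{\nu-2}$ times a constant that is independent of $j$ and $\rho_0$, because $\nu<2$ and $\Lambda>1$. Fix $\rho_0$ so large that this fraction is at most $g_0/2$ and that
\[
t^*=\lim_{j\to\infty}t_j=\frac{T\Lambda}{\rho_0(\Lambda-1)}\le1 .
\]
The induction is now complete for all initial states that satisfy \eqref{induction} with $q(0)\in[-2\pi,2\pi]^n$. These states contain a nonempty open set. Finally, $\|p(t_j)\|\ge(\|p_*\|-r)\rho_j\to\infty$, so the speed is unbounded on $[0,t^*)$.

(b) The bounds \eqref{bounds} hold for all $q$. Apply Lemma~\ref{lem:momentum} with $\eps=1$, $\zeta_0=0$, $b=M(\dot q_\mathrm{d}-\sat(e))+\J^\top\Psi$ and $r=\partial_qL+w$, and take $c^*$ from there. Then $p$, $\dot q$ and $\tau$ are bounded, the solution is global, and eventually $\|p\|\le P$ with $P$ independent of $k_0$ and of the initial state. From then on, $y=e+p/k_0$ satisfies
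\[
\dot y=-\sat(e)+(r-c^*\|s\|s)/k_0=-\sat(y)+O(1/k_0),
\]
since $\sat$ is Lipschitz. Let the last term be bounded by $K_1/k_0$. For $k_0\ge2K_1$, the norm of $y$ decreases at a rate bounded away from zero while $\|y\|\ge2K_1/k_0$. Hence $\limsup\|e\|\le(2K_1+P)/k_0$. The growth bound follows from $\|s\|\le\|\dot q\|+K$.
\end{proof}

\begin{remark}
If the first two axes are not parallel, the escape requires no exchange of mass with the environment. Let $\Sigma(t)\succ0$ be the desired second moment of a body about its fixed center of mass $z_0$, and move its particle at $z$ with the relative velocity $\frac12\dot\Sigma\Sigma^{-1}(z-z_0)$. This flow realizes $\Sigma(t)$ and has zero linear momentum. Its angular momentum vanishes because $\frac12\dot\Sigma\Sigma^{-1}\Sigma$ is symmetric. Thus $\Psi=0$.
\end{remark}

\paragraph{Discussion of the threshold} Stopping after $j$ stages gives a smooth signal with $\|\dot\Theta\|=O(\rho_j)$ that produces a speed of order $\rho_j$ from the same initial state. So the controllers in part (a) have no rate-independent speed bound even among smooth perturbations with bounded derivatives. In particular, projecting the natural adaptation law onto a fixed compact set cannot give Theorem~\ref{thm:tracking} if the feedback gain is kept constant. Part (a) makes no claim about laws that violate \eqref{growth}, which may include those with unconstrained estimates or with full Coriolis compensation. The coefficient $c^*$ in part (b) depends on the robot. The condition $\gamma(\zeta)/\zeta\to\infty$ in \eqref{control}, which may hold arbitrarily slowly, removes this dependence.

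\subsection{Torque required for a given accuracy}
We call $(\Theta,\Psi)$ $\beta$-H\"older with constant $K_\mathrm{H}$ if its increment between any two different times $t_1,t_2$ has norm at most $K_\mathrm{H}|t_1-t_2|^\beta$. The case $\beta=0$ covers all admissible perturbations, and $\beta=1$ is the case of bounded rates considered in \cite{KR}. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:cost}
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:tracking}, let $(\Theta,\Psi)$ be $\beta$-H\"older with $\beta\in[0,1]$ and constant $K_\mathrm{H}$, and let $\dot\eps(t)\to0$. Then both variants of \eqref{control} achieve
\[
\limsup_{t\to\infty}\frac{\|e(t)\|}{\eps(t)^{1+\beta}}\le K,\qquad\limsup_{t\to\infty}\eps(t)^{1-\beta}\|\tau(t)\|\le K,
\]
where $K$ depends only on $\beta$, $K_\mathrm{H}$ and the data listed in Theorem~\ref{thm:tracking}.
\item[(b)] Let $\beta\in[0,1)$ and $w=0$. Fix a constant physically consistent $\Theta$, a constant reference $\qd$, and $\Psi_0$ with $\J(\qd)^\top\Psi_0\ne0$. There is $c>0$ such that the following holds for all sufficiently small constants $\eps>0$. Under $\Psi(t)=\eps^\beta\cos(t/\eps)\Psi_0$, every torque that produces a solution of \eqref{plant} on $[0,\infty)$ with bounded speed satisfies
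\[
\limsup_{t\to\infty}\|e(t)\|\ge c\,\eps^{1+\beta}\qquad\text{or}\qquad\limsup_{t\to\infty}\|\tau(t)\|\ge c\,\eps^{\beta-1}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion of the two bounds} For a fixed initial state and $\eps(t)=\eps_\infty+\eps_0\exp(-t)$ with $\eps_0>\|e(0)\|$, the constant in (a) is uniform in $\eps_\infty\in[0,1]$. A small ultimate accuracy $E$ is therefore reached with an ultimate torque of order
\begin{align}\label{law}
E^{-(1-\beta)/(1+\beta)}.
\end{align}
The law \eqref{control} attains this trade-off without using $\beta$. The signals in (b) are $\beta$-H\"older with the common constant $2\|\Psi_0\|$. Choosing $c\,\eps^{1+\beta}=2E$ there shows that the order \eqref{law} cannot be improved for $\beta<1$, even with advance knowledge of the perturbation. For $\beta=1$ and $\eps_\infty=0$, part (a) gives exponential convergence of the error with bounded torque under persistent variations.

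\section{Conclusion and related work}\label{sec:conclusion}
Uniform physical consistency and upper boundedness, together with bounded internal momentum and disturbance, suffice for tracking with the generalized robotics equation. Rates of change do not affect feasibility. Dispensing with bounds on them makes quadratic damping necessary within the class of Definition~\ref{def:growth} on the arms of Theorem~\ref{thm:threshold}, and the regularity that remains determines the torque \eqref{law}. The positive results assume exact, undelayed measurements of $q$ and $\dot q$ and actuators that deliver the commanded torque. We have not determined the critical coefficient between $c_*$ and $c^*$.

Several ingredients come from earlier work. Gains that are singular at a prescribed error boundary originate in funnel control \cite{IRS}, and nonlinear damping is a standard tool \cite{KKK}. The lower bound in Theorem~\ref{thm:cost} is an interpolation argument of Landau--Kolmogorov type. Prescribed internal motions are studied as control inputs in \cite{BRa}, and the use of recurrence to obtain controllability goes back to \cite{Lobry}. Unbounded speed on periodically fluctuating surfaces is constructed in \cite{Clarke}, for uncontrolled geodesic flows with a transverse homoclinic orbit. Theorem~\ref{thm:threshold}(a) lets the fluctuation accelerate, but confines it to the inertial parameters of a given arm and makes it succeed against feedback.

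\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:rank}}
A change of body-fixed frames acts linearly on $\Theta$ and preserves $\mathcal{V}$. As we only use that $\mathcal{O}$ is open in $\Theta^\circ+\mathcal{V}$, we may place the origin of frame $l$ on axis $l$ and align $\mathrm{e}_3$ with this axis. With the rotation $\mathcal{R}(\cdot)$ about $\mathrm{e}_3$, we then have
\begin{align}\label{recursion}
u_l=\mathcal{R}(-q_l)u_l^-,\qquad\omega_l=\mathcal{R}(-q_l)\omega_l^-+\dot q_l\mathrm{e}_3,
\end{align}
where $(u_l^-,\omega_l^-)$ is a constant linear function of $(u_{l-1},\omega_{l-1})$ and vanishes for $l=1$. For $l\le n_0$, the vector $\omega_l$ is parallel and $u_l$ is perpendicular to $\mathrm{e}_3$ in every state.

\emph{Step 1: Choice of the state.} At $q=0$, we seek $\Theta_0\in\mathcal{O}$ and $\dot q$ with $p_1=0$ and
\begin{align}\label{good}
\omega_l\ne0\ \ (1\le l\le n),\qquad u_l\ne0\ \ (2\le l\le n_0),\qquad\mathrm{e}_3\times\omega_l\ne0\ \ (n_0<l\le n).
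\end{align}
Each vector in \eqref{good} is a linear function of $\dot q$, and none vanishes identically. For $\omega_l$, move joint $1$ alone. For $u_l$ with $2\le l\le n_0$, one of the distinct axes $1$ and $2$ precedes axis $l$ and differs from it, and we move that joint alone. For $l>n_0$, one of the nonparallel axes $n_0$ and $n_0+1$ precedes axis $l$ and is not parallel to it, and we again move that joint alone.

Apart from $\omega_n$, these vectors depend only on $\dot q_1,\ldots,\dot q_{n-1}$. Choose these velocities outside the finitely many proper subspaces on which one of them vanishes. In particular, $\dot q_1\ne0$. The remaining condition $\omega_n\ne0$ excludes at most one value of $\dot q_n$.

By \eqref{kinetic}, the entry $M_{1n}$ depends on $I_n$ through $a^\top I_n\mathrm{e}_3$, where $a\ne0$ is the direction of axis $1$ in frame $n$. This is a nonzero linear function on $\mathrm{sym}(3)$, so $M_{1n}\ne0$ for some $\Theta_0\in\mathcal{O}$. The equation $p_1=\sum_jM_{1j}\dot q_j=0$ now determines $\dot q_n$. A change of $\mathrm{e}_3^\top I_1\mathrm{e}_3$ alters only $M_{11}$, and it alters this value of $\dot q_n$ because $\dot q_1\ne0$. After a small such change if necessary, \eqref{good} holds. Let $\xi_0$ be the corresponding state of \eqref{reduced}.

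\emph{Step 2: The energies of the increments determine the state to first order.} For $\Delta\in\mathcal{V}$, regard $\mathcal{T}_\Delta=\frac12\dot q^\top M(q,\Delta)\dot q$ as a function of $(q_2,\ldots,q_n,\dot q)$. Suppose that a tangent vector at the chosen state annihilates all $\mathcal{T}_\Delta$, and write $\dd$ for the derivative along it. Since the increments of the $I_l$ are arbitrary, \eqref{kinetic} gives $\dd(\omega_l\omega_l^\top)=0$. As $\omega_l\ne0$, this means $\dd\omega_l=0$ for all $l$. For $2\le l\le n_0$, the increments of $h_l$ give $\dd u_l\times\omega_l=0$. Here $\dd u_l$ is perpendicular to $\omega_l\ne0$, so $\dd u_l=0$.

From $\dd\omega_1=0$, we get $\dd\dot q_1=0$. Let $l\ge2$, and suppose that the components of the tangent vector that belong to the joints before $l$ vanish. Then \eqref{recursion} yields
\[
0=\dd\omega_l=-(\mathrm{e}_3\times\omega_l)\,\dd q_l+\mathrm{e}_3\,\dd\dot q_l,\qquad\dd u_l=-(\mathrm{e}_3\times u_l)\,\dd q_l .
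\]
The two terms in the first equation are orthogonal. Hence $\dd\dot q_l=0$, and $\dd q_l=0$ if $l>n_0$. If $l\le n_0$, then $\dd u_l=0$ and $\mathrm{e}_3\times u_l\ne0$, so the second equation gives $\dd q_l=0$. By induction, the tangent vector is zero.

\emph{Step 3: Conclusion.} The map $\xi\mapsto(q_2,\ldots,q_n,\dot q)$ with $\dot q=M(q,\Theta_0)^{-1}(0,p_2,\ldots,p_n)^\top$ is an immersion. By Step~2, the differentials of the $\mathcal{T}_\Delta$, taken as functions of $\xi$, thus span the cotangent space at $\xi_0$. Since $M$ is linear in $\Theta$, the derivative of $\mathcal{H}$ at $\Theta_0$ in the direction $\Delta$ is $-\mathcal{T}_\Delta$. Therefore $\partial_\Theta X(\cdot,\Theta_0)\Delta$ is the Hamiltonian vector field of $-\mathcal{T}_\Delta$, and these vector fields span the tangent space at $\xi_0$.\qed

\subsection*{Proof of Theorem~\ref{thm:cost}}
(a) By Theorem~\ref{thm:tracking}, the signals $q$, $\dot q$, $p$, $1/\delta$ and $\hat\Theta$ are bounded. Hence $M=M(q(t),\Theta(t))$ and $b=M\dot q_\mathrm{d}+\J^\top\Psi$ are $\beta$-H\"older in $t$, and $\dot e=M^{-1}(p-b)$. Let $\iota\in(0,\frac12]$ be fixed below, and choose $t_1$ with $|\dot\eps|\le\iota$ on $[t_1,\infty)$. The constants that follow do not depend on $\iota$ or $t_1$. We use the time $\theta=\int_{t_1}^t1/\eps$, which tends to infinity, and denote its derivative by a prime.

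Define smoothed signals by $\bar M'=M-\bar M$ and $\bar b'=b-\bar b$, with $\bar M=M$ and $\bar b=b$ at $\theta=0$. Then $\alpha_1\mathrm{I}_n\preceq\bar M\preceq\alpha_2\mathrm{I}_n$ and
\[
b(\theta)-\bar b(\theta)=\exp(-\theta)\big(b(\theta)-b(0)\big)+\int_0^\theta\exp(-\sigma)\big(b(\theta)-b(\theta-\sigma)\big)\dd\sigma .
\]
Since $|\eps'|\le\eps/2$, the real time between $\theta-\sigma$ and $\theta$ is at most $2\eps(\theta)\exp(\sigma/2)$. Thus $\bar b'=b-\bar b=O(\eps^\beta)$, and likewise $\bar M'=M-\bar M=O(\eps^\beta)$. Put
\[
z=p-\bar b,\qquad u=\bar M^{-1}z,\qquad\tilde s=u+\lambda x,\qquad\varrho=\|x\|+\|z\|,\qquad\mathcal{E}=\eps^\beta+\iota\varrho .
\]
These signals are bounded, and $\dot e=u+O(\eps^\beta)$. It follows that
\[
x'=\dot e-\dot\eps x=u+O(\mathcal{E}),\qquad s=\tilde s+O(\mathcal{E}).
\]
The matrix $\hat M=M(q,\hat\Theta)$ is positive semidefinite, because the estimates are physically consistent or zero. By \eqref{regressor} and \eqref{vdot}, we have $\eps\sum_lR_l\hat\Phi_l=-\lambda\hat Mu+O(\mathcal{E})$. As $\gamma$ is locally Lipschitz and $\eps=O(\eps^\beta)$, we obtain
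\begin{align}\label{zprime}
z'=\eps\tau+O(\eps^\beta)=-\lambda\hat Mu-\big(\kappa\delta^{-2}+\gamma(\|\tilde s\|)\big)\tilde s+O(\mathcal{E}).
\end{align}
For $\varsigma\in(0,1]$, consider
\[
W=\frac12z^\top\bar M^{-1}z+\frac{\kappa\lambda\|x\|^2}{2\delta}+\varsigma x^\top z .
\]
The middle term has the gradient $\kappa\lambda\delta^{-2}x$, so its derivative cancels the term $-\kappa\lambda\delta^{-2}u^\top x$ in $u^\top z'$ up to $O(\mathcal{E}\varrho)$. Wherever $\gamma(\|\tilde s\|)\ne0$, we have $\|\tilde s\|>\lambda$ and therefore $u^\top\tilde s=\|\tilde s\|^2-\lambda x^\top\tilde s\ge0$. Together with $u^\top\hat Mu\ge0$, this gives
\[
W'\le-\kappa\|u\|^2+\varsigma\big(-\kappa\lambda\|x\|^2+K\|x\|\|u\|+K\|u\|^2\big)+K\mathcal{E}\varrho .
\]
Fix $\varsigma$ so small that $W$ lies between two positive multiples of $\varrho^2$ and that the terms before $K\mathcal{E}\varrho$ are at most $-c_1\varrho^2$ with $c_1>0$. For all small $\iota$, Young's inequality yields $W'\le-c_2W+K\eps^{2\beta}$ with $c_2>0$ independent of $\iota$. Fix such an $\iota\le c_2/4$. Then $|\eps'|\le\iota\eps$ implies
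\[
(W\eps^{-2\beta})'\le-\tfrac12c_2W\eps^{-2\beta}+K .
\]
Hence $\limsup\varrho/\eps^\beta\le K$. Both claims follow, since $\|e\|\le\eps\varrho$ and, by \eqref{zprime}, $\eps\|\tau\|\le K(\varrho+\eps^\beta)$.

(b) Let $c,\eps\le1$, and suppose that both inequalities fail. From some time $t_1$ on, we then have $\|e\|\le c\,\eps^{1+\beta}$ and $\|\tau\|\le c\,\eps^{\beta-1}$. Since $\dot q=\dot e$, the bounds \eqref{bounds} give
\[
\|\dot p\|\le c\,\eps^{\beta-1}+K(1+\|\dot e\|^2).
\]
Here and below, $K$ is independent of $c$, $\eps$ and the motion. Let $\langle\cdot\rangle$ denote the average over $[t_1,t_1+T]$. As $e$ and $p$ are bounded, the boundary terms in the following integrations by parts are $o(1)$ for $T\to\infty$. From $\langle\dot e^\top p\rangle=-\langle e^\top\dot p\rangle+o(1)$, we get
\[
\alpha_1\langle\|\dot e\|^2\rangle\le K\langle\|\dot e\|\rangle+\eps^{2\beta}+K\eps^{1+\beta}\big(1+\langle\|\dot e\|^2\rangle\big)+o(1).
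\]
For small $\eps$ and large $T$, this implies $\langle\|\dot e\|^2\rangle\le K$. Consequently,
\begin{align}\label{upper}
\|\langle p\cos(t/\eps)\rangle\|\le\eps\langle\|\dot p\|\rangle+o(1)\le c\,\eps^\beta+K\eps+o(1).
\end{align}
On the other hand,
\[
p=M(\qd,\Theta)\dot e+\eps^\beta\cos(t/\eps)\J(\qd)^\top\Psi_0+O\big(\|e\|(1+\|\dot e\|)\big),
\]
and $\|\langle\dot e\cos(t/\eps)\rangle\|\le\langle\|e\|\rangle/\eps+o(1)\le c\,\eps^\beta+o(1)$. Inserting this into \eqref{upper}, letting $T\to\infty$ and dividing by $\eps^\beta$ gives
\[
\tfrac12\|\J(\qd)^\top\Psi_0\|\le Kc+K\eps^{1-\beta}.
\]
Since $\beta<1$, this is false for a sufficiently small $c$ and all sufficiently small $\eps$.\qed

\end{document}
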